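# Surplus or Subsidy: The Hardness of Recognizing Positive Instances of Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who opts out of an incentive mechanism for security is still protected by the users who stay. Naghizadeh and Liu showed that social optimality, voluntary participation and budget balance can therefore be incompatible, and asked for a characterization of the games in which they are compatible. We show that no efficiently checkable characterization exists unless P = NP. This holds for identical users with exponential risks and linear costs on an undirected, unweighted graph, for every fixed self-dependence $a$ and unit cost $c<a$. For every $\varepsilon>0$, it is NP-hard to distinguish two kinds of games. In the first, some selection of exit equilibria gives the Pivotal mechanism a surplus. In the second, under every selection, every socially optimal and voluntary mechanism needs a subsidy of at least a $1-\varepsilon$ fraction of the optimal social cost. The whole social cost always suffices, so this fraction is best possible. These bounds concern exact or exponentially accurate equilibria. If the remaining users tolerate a loss $\eta$, we give an approximation scheme that is polynomial in $1/\eta$. Under the Exponential Time Hypothesis, this dependence cannot be made subpolynomial.

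## 1. Introduction

An organization that secures its systems also lowers the risks of those it interacts with. It is not paid for this benefit, so it tends to invest too little. A regulator can correct this with taxes and rewards. Ideally, these should induce the socially optimal investments, require no outside funds (*budget balance*, BB), and leave no user wishing to opt out (*voluntary participation*, VP).

The last requirement is delicate because security is non-excludable. When one user, the *outlier*, opts out, the others minimize their joint cost, and the outlier enjoys the resulting spill-over. Naghizadeh and Liu [1] call an equilibrium between these two sides an *exit equilibrium*. They show that in some games no taxes meet all three requirements.

They also find *positive instances*, in which the Pivotal or the Externality mechanism meets all three. They observe that it helps to select exit equilibria that are unfavorable to the outlier. They name the characterization of positive instances as a main direction for future work.

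There are reasons to expect this problem to be tractable. The social optimum solves a convex program. There is only one participation constraint per user. Each exit equilibrium is a fixed point in one variable, the outlier's investment. We show that the problem is nevertheless hard, even when users differ only in their positions in a graph.

Our findings are for exponential risks and linear costs.

- It is NP-hard to tell a game in which the Pivotal mechanism can earn a large surplus from one in which almost the entire social cost must be subsidized (Theorem 1).
- If the designer cannot select among exit equilibria, deciding whether the three requirements can be met is coNP-hard (Theorem 2).
- If the remaining users accept a response within $\eta$ of their optimum, then equilibria nearly as unfavorable to the outlier as any exact one can be found in time polynomial in the number of users and $1/\eta$ (Theorem 3). Under the Exponential Time Hypothesis, subpolynomial dependence on $1/\eta$ is impossible (Corollary 2).

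Section 2 gives the model, Section 3 the hardness results, and Section 4 the approximation scheme. Section 5 discusses related work and Section 6 concludes. Three technical lemmas are proved in the appendix.

## 2. Security games on graphs: Model and Preliminaries

### 2.1 Model

Fix rational constants $a>c>0$. The $N$ users are the vertices of an undirected graph, and user $v$ invests $x_v\ge0$. Its *protection* and *cost* are
$$s_v=ax_v+\sum_{u\sim v}x_u,\qquad g_v(\mathbf x)=e^{-s_v}+cx_v .$$
We call $e^{-s_v}$ its *risk*. This is the weighted total effort model of [1] with $a_{vv}=a$, and with $a_{vu}$ equal to 1 for neighbors and 0 otherwise. The self-dependence model of [1, Section 4.2] is the case of the complete graph.

Let $\mathbf x^*$ minimize $\sum_v g_v$, and let $\mathrm{OPT}$ be the minimum value.

### 2.2 Exit equilibria

Suppose the outlier $i$ invests $\theta$, and the other users, the *coalition*, invest $\mathbf y$. The outlier receives the *spill-over* $\sigma(\mathbf y)=\sum_{u\sim i}y_u$. Its best response is
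$$\beta(\sigma)=\max\{0,\lambda-\sigma/a\},\qquad \lambda=\frac1a\ln\frac ac .$$
At $\theta=\beta(\sigma)$ we have
$$g_i\le e^{-\sigma},\qquad\text{and}\qquad g_i\le \frac ca+c\theta\ \text{ with equality if }\theta>0. \tag{1}$$

Let $G_{-i}(\theta,\mathbf y)=\sum_{v\ne i}g_v$ and $V_i(\theta)=\min_{\mathbf y\ge0}G_{-i}(\theta,\mathbf y)$. We call $\mathbf y$ an *$\eta$-response* to $\theta$ if $G_{-i}(\theta,\mathbf y)\le V_i(\theta)+\eta$. If also $\theta=\beta(\sigma(\mathbf y))$, the pair is an *$\eta$-exit equilibrium*. Taking $\eta=0$ gives the exit equilibria of [1].

Since $G_{-i}(\theta,\mathbf 0)\le N$, all exact responses lie in the box $Q=[0,N/c]^{N-1}$. An exit equilibrium therefore exists, as a Nash equilibrium of a two-player game with continuous convex costs on $[0,\lambda]\times Q$ [4]. A *selection* assigns an exit equilibrium $\hat{\mathbf x}^i$ to each user $i$.

### 2.3 Deficits and the two mechanisms

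As in [1, Section 3], a socially optimal mechanism with taxes $t_i$ satisfies VP if $g_i(\mathbf x^*)+t_i\le g_i(\hat{\mathbf x}^i)$ for all $i$. It satisfies BB if $\sum_i t_i\ge0$. The smallest deficit $-\sum_i t_i$ compatible with VP is thus
$$D=\mathrm{OPT}-\sum_i g_i(\hat{\mathbf x}^i)<\mathrm{OPT}. \tag{2}$$
A game is *positive* if $D\le0$ for some selection. It is *robustly positive* if $D\le0$ for every selection.

The Pivotal mechanism charges $t_i^P=G_{-i}(\mathbf x^*)-G_{-i}(\hat{\mathbf x}^i)$. These taxes satisfy VP because $\mathbf x^*$ is optimal. Their sum is
$$\Pi=(N-1)\,\mathrm{OPT}-\sum_iG_{-i}(\hat{\mathbf x}^i)\le -D. \tag{3}$$

The Externality mechanism has a balanced budget. In our model, its equilibrium taxes [1, Section 2.3] are $t_i^E=s_ie^{-s_i}-cx_i^*$, with $s_i$ evaluated at $\mathbf x^*$. User $i$'s total cost is then $(1+s_i)e^{-s_i}$.

## 3. A hardness result

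The *size* $n$ of a 3-CNF formula is its number of variables plus its number of clauses.

**Theorem 1.** *Fix rationals $a>c>0$ and $\varepsilon\in(0,1)$. There are a constant $C$ and a polynomial-time map from 3-CNF formulas $\varphi$ of size $n$ to connected graphs with $N\le Cn$ users, such that:*

*(a) If $\varphi$ is satisfiable, some selection of exit equilibria has $\Pi\ge\mathrm{OPT}/\varepsilon$.*

*(b) If $\varphi$ is unsatisfiable, every selection has $D\ge(1-\varepsilon)\mathrm{OPT}$. This remains true for selections of $2^{-Cn}$-exit equilibria.*

*In particular, recognizing positive games is NP-hard.*

**Theorem 2.** *For all fixed rationals $a>c>0$, recognizing robustly positive games on connected graphs is coNP-hard.*

Both theorems use the same construction. We first describe a circuit that reads a truth assignment from a single real number. We then build a network in which the coalition evaluates this circuit on the outlier's investment.

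### 3.1 A circuit that tolerates noise

Write $\langle t\rangle=\min\{1,\max\{0,t\}\}$. A *circuit* has gates $1,\dots,m$ with values $z_1,\dots,z_m$. On input $u$, the *arguments* of the gates are
$$\ell_1=u,\qquad \ell_k=b_k+\sum_{j<k}\omega_{kj}z_j\quad(k\ge2).$$
Here $b_k$ is an integer with $|b_k|\le4$, and $\omega_{kj}\in\{-1,0,1\}$, with at most seven nonzero coefficients per gate. We put $b_1=0$. A *$\delta$-run* is a vector $\mathbf z\in\mathbb R^m$ with $|z_k-\langle\ell_k\rangle|\le\delta$ for all $k$.

**Lemma 1.** *Fix $\kappa\in(0,1]$ and let $\delta=\kappa/10^4$. From $\varphi$ one can build in polynomial time a circuit with $O(n+\ln(1/\kappa))$ gates, whose last gate $o$ has the following properties.*

*(i) If $\varphi$ is unsatisfiable, every $\delta$-run has $o\le0.05$.*

*(ii) If $\varphi$ is satisfiable, and $\mathbf z(u)$ is a $\delta$-run on input $u$ that depends continuously on $u\in[0,\kappa]$, then $o\ge0.95$ for some $u\in[\kappa/40,\kappa/2]$.*

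The proof is in Appendix A.

### 3.2 The network

Let $K$ be an integer constant, large in terms of $a,c,\varepsilon$. Set
$$\Lambda=\ln(K/c),\qquad \kappa=\lambda/(2\Lambda),\qquad\delta=\kappa/10^4 .$$
Take the circuit of Lemma 1 and append *output gates*. These are either all *direct*, computing $\langle o\rangle$, or all *negated*, computing $\langle1-o\rangle$. Append them until the total number $m$ of gates is at least $K$ and at least half of the gates are outputs. Set
$$M=Km,\qquad \xi=e^{-m},\qquad \eta_0=e^{-70m\Lambda},$$
and let $A$ be an integer with $70m\le A\le Km$.

All estimates below hold for large $K$, uniformly in $m\ge K$ and in $A$. The notation $o(1)$ refers to $K\to\infty$, and constants in $O(\cdot)$ depend only on $a$ and $c$.

**Cells.** A cell consists of a *crowd* and some *providers*. A provider is *universal* if it is adjacent to the whole crowd of its cell. There are three kinds of cells.

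- Each gate $k\le m$ has a *gate cell*, with a crowd of $K$ users and two universal providers. We regard these providers as singleton sets $P_k^+$ and $P_k^-$.
- There are $A$ numbered *anchor cells*, each with a crowd of $K$ users and two universal providers.
- The *target cell*, indexed by $m+1$, has crowd $T\cup T'$, where $|T|=|T'|=M$ and $T$ is a clique. It has a set $P_{m+1}^-$ of two universal providers. It also has providers $P_{m+1}^+=\{e_v:v\in T\}$, where $e_v$ is adjacent to the whole crowd except $v$.

The providers of all cells together form one clique.

**Arbiters.** For each $k\le m+1$ we add two *arbiters* $p_k^+$ and $p_k^-$. Put $\omega_{m+1,j}=1$ if $j$ is an output gate, and $\omega_{m+1,j}=0$ otherwise. Define
$$\nu_k=2b_k-1+\sum_j\omega_{kj}\quad(k\le m),\qquad \nu_{m+1}=0,$$
so that $|\nu_k|\le16$. To *attach* an arbiter to an anchor is to join it to both providers of that anchor. The arbiters have the following edges.

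1. Attach both $p_k^+$ and $p_k^-$ to the first $30(m+k)$ anchors.
2. Join $p_k^+$ to $P_k^+$, and $p_k^-$ to $P_k^-$.
3. If $\omega_{kj}=1$, join $p_k^+$ to $P_j^-$ and $p_k^-$ to $P_j^+$. If $\omega_{kj}=-1$, join $p_k^+$ to $P_j^+$ and $p_k^-$ to $P_j^-$.
4. Attach one of the two arbiters to the next $|\nu_k|$ anchors: $p_k^-$ if $\nu_k>0$, and $p_k^+$ if $\nu_k<0$.
5. Join $p_1^-$ to all of $T$.

There are no other edges. The graph is connected, and $N\le2K^2m\le2m^3$. Since $K$ is constant, there is a constant $C$ with $N\le Cn$ and $2^{-Cn}\le\eta_0$.

### 3.3 Exit equilibria of the network

We first determine the total investment of each cell. Fix an outlier $i$ and $\theta\in[0,\lambda]$. Let $\theta_v=\theta$ if $v\sim i$, and $\theta_v=0$ otherwise. For each crowd $S$ put
$$Y_S=\ln\Big(\frac1c\sum_{v\in S\setminus\{i\}}e^{-\theta_v}\Big),\qquad\text{and let}\qquad F^\circ=c\sum_S(1+Y_S).$$
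Note that $1\le Y_S\le\ln(|S|/c)$. A provider other than $i$ is *full* if it is adjacent to every member of its crowd other than $i$.

**Lemma 2.** *We have $F^\circ\le V_i(\theta)\le F^\circ+\xi$. In every $\eta_0$-response:*

*(i) the coalition members that are not full providers invest at most $\xi$ in total;*

*(ii) the total investment of the full providers of each crowd $S$ is within $\xi$ of $Y_S$.*

*The same holds with no outlier, with $\theta=0$ and $\mathrm{OPT}$ in place of $V_i(\theta)$.*

The proof is in Appendix B. The case of no outlier gives
$$F^*\le\mathrm{OPT}\le F^*+\xi,\qquad F^*=c(m+A)(1+\Lambda)+c\big(1+\ln(2M/c)\big). \tag{4}$$

Users outside $T$ pay little when they opt out. By (1) and Lemma 2(ii), an outlier's cost in any $\eta_0$-exit equilibrium is bounded as follows.

- In a gate or anchor crowd, it is at most $e^{\xi}c/(K-1)\le2c/K$.
- In $T'$, it is at most $e^{\xi}c/(2M-1)\le c/M$.
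- For a provider or an arbiter, it is at most $\xi$, since such a user is adjacent to both providers of at least $30m$ anchors.

As $N\xi\le c$, every selection of $\eta_0$-exit equilibria satisfies
$$\sum_{i\notin T}g_i(\hat{\mathbf x}^i)\le2c(m+A+1)\le 2\,\mathrm{OPT}/\Lambda. \tag{5}$$

Now take an outlier $i\in T$. Let $X_k^\pm$ be the total investment of the full providers in $P_k^\pm$. In particular, $X_{m+1}^+$ is the investment of $e_i$.

**Lemma 3.** *Let $i\in T$ and $\theta\in[0,\lambda]$, and let $\mathbf y$ be an $\eta_0$-response. The numbers $z_k=X_k^+/\Lambda$, $k\le m$, form a $\delta$-run on input $\theta/(2\Lambda)$. Moreover:*

*(i) if all outputs are at least $0.9$, then $\sigma(\mathbf y)\le2\xi$;*

*(ii) if all outputs are at most $0.1$, then $\sigma(\mathbf y)\ge\ln(M/c)-2\xi$.*

The proof is in Appendix C. We now add the outlier's own best response.

**Lemma 4.** *For every outlier $i\in T$, the following statements hold.*

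| Outputs | $\varphi$ unsatisfiable | $\varphi$ satisfiable |
|---|---|---|
| Direct | every $\eta_0$-exit equilibrium has $g_i\le2c/M$ | some exact exit equilibrium has $\theta\ge\lambda/40$ |
| Negated | every $\eta_0$-exit equilibrium has $\theta\ge\lambda-2\xi/a$ | some exact exit equilibrium has $\theta\le\lambda/2$ |

*Proof.* In a $\delta$-run with $o\le0.05$, direct outputs are at most $0.1$ and negated outputs are at least $0.9$. If $o\ge0.95$, the roles are reversed. The unsatisfiable column thus follows from Lemma 1(i), Lemma 3, the formula for $\beta$, and (1).

Let $\varphi$ be satisfiable. For $\tau>0$, let $\mathbf y^\tau(\theta)$ minimize $G_{-i}(\theta,\mathbf y)+\tau\|\mathbf y\|_2^2$ over $Q$. This minimizer is unique, and hence continuous in $\theta$. It is a $(\tau N^3/c^2)$-response. For small $\tau$, Lemma 3 therefore gives a continuous family of $\delta$-runs. By Lemma 1(ii), $o\ge0.95$ at some $\theta_0\in[\lambda/40,\lambda/2]$.

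The function $\Phi(\theta)=\beta(\sigma(\mathbf y^\tau(\theta)))-\theta$ is continuous, with $\Phi(0)\ge0\ge\Phi(\lambda)$.

- With direct outputs, Lemma 3(i) gives $\Phi(\theta_0)\ge\lambda/2-2\xi/a>0$. So $\Phi$ has a zero in $[\lambda/40,\lambda]$.
- With negated outputs, Lemma 3(ii) gives $\sigma\ge a\lambda$ at $\theta_0$, and hence $\Phi(\theta_0)=-\theta_0<0$. So $\Phi$ has a zero in $[0,\lambda/2]$.

Let $\tau\to0$, and take a limit point of these zeros together with their responses. By continuity, it is an exact exit equilibrium with $\theta$ in the same interval. ∎

### 3.4 Reduction I: the designer selects the equilibria

*Proof of Theorem 1.* Use direct outputs and $A=70m$. By (4), $\mathrm{OPT}\le72cm(1+\Lambda)$.

If $\varphi$ is unsatisfiable, Lemma 4 and (5) give, for every selection of $\eta_0$-exit equilibria,
$$\sum_ig_i(\hat{\mathbf x}^i)\le2c+2\,\mathrm{OPT}/\Lambda\le3\,\mathrm{OPT}/\Lambda\le\varepsilon\,\mathrm{OPT}.$$
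This proves (b).

If $\varphi$ is satisfiable, select for each $i\in T$ an exit equilibrium with $\theta\ge\lambda/40$. Select arbitrarily for the other users. For every outlier $F^\circ\le F^*$, so Lemma 2 gives $G_{-i}(\hat{\mathbf x}^i)\le\mathrm{OPT}+\xi$.

For $i\in T$ we can do better. The sum defining $Y_{T\cup T'}$ is $M+(M-1)e^{-\theta}\le M(1+e^{-\lambda/40})$. Hence
$$G_{-i}(\hat{\mathbf x}^i)\le\mathrm{OPT}+\xi-\gamma,\qquad \gamma=c\ln\frac{2}{1+e^{-\lambda/40}}>0 .$$
By (3),
$$\Pi\ge Km\gamma-\mathrm{OPT}-N\xi .$$
Here $\gamma$ does not depend on $K$, while $\mathrm{OPT}=O(m\ln K)$ and $N\xi\le c$. For large $K$ we obtain $\Pi\ge\mathrm{OPT}/\varepsilon$, which proves (a). ∎

**Corollary 1.** *For all fixed rationals $a>c>0$, it is NP-hard to decide whether a given user has an exit equilibrium under which its VP constraint holds in the Externality mechanism.*

*Proof.* Take $i\in T$ in the same graph. Lemma 2 with no outlier gives $s_i=\ln(2M/c)+O(\xi)$ at $\mathbf x^*$. The total cost $(1+s_i)e^{-s_i}$ is therefore strictly between $2c/M$ and $c/a$. If $\varphi$ is unsatisfiable, every exit equilibrium costs $i$ at most $2c/M$. If $\varphi$ is satisfiable, some exit equilibrium has $\theta>0$, and costs $i$ at least $c/a$ by (1). ∎

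### 3.5 Reduction II: no control over the selection

*Proof of Theorem 2.* Use negated outputs and
$$A=m\left\lceil\frac{K(1/a+3\lambda/4)}{1+\Lambda}\right\rceil ,$$
which lies in $[70m,Km]$ for large $K$. By (4),
$$\mathrm{OPT}/M=c/a+3c\lambda/4+o(1).$$

If $\varphi$ is unsatisfiable, Lemma 4 and (1) show that each $i\in T$ pays at least $c/a+c\lambda-o(1)$ in every exit equilibrium. Every selection then has $D/M\le-c\lambda/4+o(1)<0$.

If $\varphi$ is satisfiable, each $i\in T$ has an exit equilibrium costing it at most $c/a+c\lambda/2$. Selecting these and using (5) gives $D/M\ge c\lambda/4-o(1)>0$.

The game is thus robustly positive exactly when $\varphi$ is unsatisfiable. ∎

### 3.6 Intuitive explanation

The crowds determine how much each cell invests, but they are indifferent about which full provider makes the investment. The arbiters break this tie. Later arbiters are attached to more anchors, so their risks are far smaller. The coalition therefore settles gate 1 first, then gate 2, and so on, although all users have the same cost function.

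The last tie matters to the outlier. Once $i$ has left, the provider $e_i$ protects the rest of the crowd as well as a universal provider does, and gives $i$ nothing. The coalition is thus able to exclude $i$. With direct outputs, the outlier can be forced to invest in equilibrium exactly when the formula is satisfiable.

### 3.7 A note on the scope of these results

By (2), a subsidy of $\mathrm{OPT}$ always suffices. Theorem 1 shows that this trivial rule is essentially the best efficient one in the worst case. Unless P = NP, no polynomial-time rule names a subsidy that is always sufficient and always within $(1-\varepsilon)\mathrm{OPT}$ of the least sufficient nonnegative subsidy.

The construction uses exponential risks and graphs of unbounded degree. Corollary 1 concerns one user's constraint, not all constraints together. The coalition's choices also depend on exponentially small differences in cost. The next section shows that some such sensitivity is unavoidable.

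## 4. Approximate exit equilibria

We now let the coalition accept a loss $\eta\in(0,1)$.

**Theorem 3.** *Fix rationals $a>c>0$. Given a graph, a user $i$ and $\eta$, one can compute in time polynomial in $N$ and $1/\eta$ the coalition profile of an $\eta$-exit equilibrium in which $i$'s cost is at least its largest cost over all exact exit equilibria, minus $\eta$.*

Applying this to every user gives a selection of $\eta$-exit equilibria whose deficit exceeds that of the best exact selection by at most $N\eta$. The deficit may also be much lower, since more profiles now qualify as equilibria.

*Proof.* Let $W=2N/a+1$. For a guess $s\ge0$ of the spill-over, define the convex function
$$J_s(\mathbf y)=G_{-i}(\beta(s),\mathbf y)-V_i(\beta(s))+W\,|\sigma(\mathbf y)-s| .$$
Both $G_{-i}$ and $V_i$ are $N$-Lipschitz in $\theta$. The first two terms together are therefore $(2N/a)$-Lipschitz in $s$, and they are nonnegative. This has two consequences.

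- If $J_s(\mathbf y)\le\eta$, then $(\beta(\sigma(\mathbf y)),\mathbf y)$ is an $\eta$-exit equilibrium.
- If $\hat{\mathbf y}$ is the coalition profile of an exact exit equilibrium, then $J_s(\hat{\mathbf y})\le2W|s-\sigma(\hat{\mathbf y})|$.

Let $s$ range over a grid of spacing at most $\eta/(8W)$ on $[0,N^2/c]$. For each $s$, compute $\mathbf y_s\in Q$ minimizing $J_s$ over $Q$ to within $\eta/4$, and estimate $J_s(\mathbf y_s)$ to within $\eta/4$. Both steps only require minimizing convex functions with polynomially bounded subgradients over a box of polynomial diameter. The projected subgradient method does this in time polynomial in $N$ and $1/\eta$ [5, Section 3.2].

Keep $\mathbf y_s$ if its estimate is at most $3\eta/4$, and return the kept profile with the smallest spill-over. Every kept profile gives an $\eta$-exit equilibrium.

Given an exact $\hat{\mathbf y}$, take the grid point $s$ nearest to $\sigma(\hat{\mathbf y})$. Then $J_s(\hat{\mathbf y})\le\eta/4$, so $J_s(\mathbf y_s)\le\eta/2$ and $\mathbf y_s$ is kept. Moreover,
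$$\sigma(\mathbf y_s)\le s+\eta/(2W)\le\sigma(\hat{\mathbf y})+\eta .$$
The outlier's optimal cost is nonincreasing and 1-Lipschitz in $\sigma$, which completes the proof. ∎

By the sparsification lemma [6], the Exponential Time Hypothesis implies that satisfiability of 3-CNF formulas of size $n$ cannot be decided in time $2^{o(n)}$.

**Corollary 2.** *Under the Exponential Time Hypothesis, no algorithm with the guarantee of Theorem 3 runs in time $2^{o(N)}(1/\eta)^{o(1)}$.*

*Proof.* Run such an algorithm for every user of the graph in Theorem 1, with $\varepsilon=1/2$ and $\eta=2^{-Cn}$. This takes time $2^{o(n)}$. If $\varphi$ is satisfiable, (2) and (3) show that the returned outlier costs sum to at least $3\,\mathrm{OPT}-N\eta\ge2\,\mathrm{OPT}$. Otherwise they sum to at most $\mathrm{OPT}/2$. Comparing the sum with $F^*$ decides satisfiability. ∎

## 5. Related Work

Exit equilibria, the impossibility result and the question studied here are due to Naghizadeh and Liu [1], who develop them further in [2, 3]. Saijo and Yamato [7] prove earlier impossibility theorems on participation for non-excludable goods. In the literature on environmental agreements, the condition $D\le0$ is known as potential internal stability of the grand coalition [8]. For $a=1$, our games belong to the model of Bramoullé and Kranton [9]. We know of no earlier complexity result for exit equilibria or for the recognition of positive instances.

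Nash equilibria of public goods games are known to be hard to compute with binary actions [10, 11], and with divisible goods on directed networks [12]. Those results rely on many users optimizing separately. In an exit equilibrium, all users but one solve a common convex program. Bodwin [13] reduces core membership in a related public goods model to convex optimization. There, deviators do not face an equilibrium response from the others.

The closest work in technique is that of Sugishita and Carvalho [14]. They prove that bilevel linear programming is NP-complete with one upper-level variable, by making the follower extract the digits of that variable. We use the same idea of storing an assignment in a scalar. Simulating a circuit by an objective with exponentially decreasing weights goes back to Krentel [15], and Fearnley, Goldberg, Hollender and Savani [16] apply it to truncated linear gates. The nested intervals in Appendix A are a standard device of one-dimensional dynamics [17].

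The reductions in [14–16] are free to choose the coefficients of their objectives. Here only a graph can be chosen, every influence is positive and mutual, and the scalar must itself be a best response. The new ingredients are the simulation under these restrictions and the target cell, which turns one bit into the gap of Theorem 1. Tolerating constant noise keeps the network linear in size, as Corollary 2 requires.

## 6. Conclusion

Unless P = NP, the positive instances of security games have no efficiently checkable characterization, even for identical users with exponential risks on a graph. One cannot even efficiently separate a large Pivotal surplus from a deficit close to the whole social cost. Allowing the coalition a small loss makes the search for unfavorable exit equilibria tractable. The complexity on graphs of bounded degree remains open, as does that of deciding whether all users join the Externality mechanism.

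## Appendix

### A. The circuit: proof of Lemma 1

We describe gates whose integer coefficients have absolute values summing to at most 7. A term $\omega z_j$ is implemented by $|\omega|$ fresh gates computing $\langle z_j\rangle$. In a $\delta$-run, every value is within $\delta$ of $[0,1]$, so each such copy is within $2\delta$ of $z_j$. Each equation below therefore holds with error at most $\delta'=15\delta\le0.0015$.

Choose $h$ with $2\le2^h\kappa<4$. The circuit has the following gates.

- *Amplification.* Let $\alpha_0=z_1$ and $\alpha_j=\langle2\alpha_{j-1}\rangle$ for $1\le j\le h$. Write $\rho_1=\alpha_h$.
- *Digits.* For each variable $j$, let $d_j=\langle5\rho_j-2\rangle$ and $\rho_{j+1}=\langle5\rho_j-2d_j-1\rangle$.
- *Literals.* The positive literal of variable $j$ is $\langle3d_j-2\rangle$. Its negative literal is $\langle1-3d_j\rangle$.
- *Clauses.* For clause $l$, let $q_l$ be the sum of its three literals, truncated by $\langle\cdot\rangle$.
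- *Conjunction.* Let $o_0=\langle1\rangle$ and $o_l=\langle3o_{l-1}+3q_l-4\rangle$. The last of these gates is $o$.

(i) Given a run, call variable $j$ true if $d_j>1/2$. Some clause $l$ is then false. Its literal gates have negative arguments, so each is at most $\delta'$, and $q_l\le4\delta'$. The argument of $o_l$ is then negative, so $o_l\le\delta'$. By induction, the same holds for all later conjunction gates.

(ii) The error in $\alpha_j$ is at most twice that in $\alpha_{j-1}$, plus $\delta'$. Hence
$$|\rho_1-\langle2^hu\rangle|\le2^{h+1}\delta'\le0.012 .$$
On $I_1=[\kappa/40,\kappa/2]$, the continuous function $\rho_1$ therefore takes a value at most $1/5$ and a value at least $4/5$.

Suppose $\rho_j$ has this property on a closed interval $I_j$. Let $b\in\{0,1\}$ be the value of variable $j$ in a fixed satisfying assignment. By continuity, $\rho_j$ maps some closed subinterval $I_{j+1}\subseteq I_j$ exactly onto $[(1+2b)/5,(2+2b)/5]$.

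On $I_{j+1}$ we have $\langle5\rho_j-2\rangle=b$, so $|d_j-b|\le\delta'$. Thus $\rho_{j+1}$ is within $3\delta'$ of $5\rho_j-2b-1$, which ranges over $[0,1]$. So $\rho_{j+1}$ has the same property on $I_{j+1}$.

At any point of the last interval, every digit is within $\delta'$ of the satisfying assignment. True literals are at least $1-4\delta'$ and the others at least $-\delta'$, so every $q_l\ge1-7\delta'$. By induction, each $o_l$ has argument at least 1, and so $o_l\ge1-\delta'$. ∎

### B. Total investments: proof of Lemma 2

Let $F(\mathbf y)$ be the coalition's investment cost plus the risks of all crowd members other than $i$. Then $G_{-i}-F\ge0$ is the total risk of the providers and arbiters in the coalition.

For $v\ne i$ in a crowd $S$, and for any $u\ne i$, put
$$r_v=e^{-\theta_v-Y_S},\qquad h_v=\sum_{u\ne i}a_{vu}y_u-Y_S,\qquad \mu_u=c-\sum_va_{vu}r_v .$$
Sums over $v$ run over crowd members other than $i$. The $r_v$ sum to $c$ within each crowd, and $e^{-s_v}=r_ve^{-h_v}$. With $\psi(t)=e^{-t}-1+t$, this gives the identity
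$$F(\mathbf y)=F^\circ+\sum_vr_v\,\psi(h_v)+\sum_{u\ne i}\mu_uy_u . \tag{6}$$
Note that $\psi(t)\ge\min\{t^2,1\}/3$.

**The coefficients.** Since $0\le\theta_v\le\lambda$,
$$\xi\le\frac{ce^{-\lambda}}{2M}\le r_v\le\frac{ce^\lambda}{K-1}.$$
A full provider has $\mu_u=0$. Any other provider in the coalition is some $e_v$ with $v\ne i$, and has $\mu_u=r_v\ge\xi$.

For the remaining users, we first bound the share $c^{-1}\sum_{v\in T\setminus\{i\}}r_v$. If $i$ is a provider of the target cell, it is adjacent to all but at most one member of that crowd. The share is then at most $(M-1+e^\lambda)/(2M-1+e^\lambda)$. Otherwise $\theta_v=0$ on $T'$, and the share is at most $M/(2M-1)$. Both bounds are below $0.6$.

A user that is not a provider has no crowd neighbors outside $T$. For such a user,
$$\mu_u\ge0.4c-\frac{ace^\lambda}{K-1}\ge\xi .$$
All terms in the two sums of (6) are thus nonnegative, and $V_i(\theta)\ge F^\circ$.

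**A nearly optimal profile.** In each cell, let one universal provider other than $i$ invest $Y_S$, and let all other coalition members invest nothing. Then $F=F^\circ$. Each provider and arbiter receives protection at least 1 from each of at least $30m$ anchors. Hence
$$V_i(\theta)\le F^\circ+N\xi^{30}\le F^\circ+\xi^{20}.$$

**Consequences.** Every $\eta_0$-response has $F-F^\circ\le\xi^{20}+\eta_0\le\xi^{10}$. By (6), the members that are not full providers invest at most $\xi^9$ in total. This proves (i).

Also $\psi(h_v)\le\xi^9$, so $|h_v|\le\xi^4$. The total investment of the full providers of $S$ differs from $Y_S+h_v$ by at most $(1+a)\xi^9$. This proves (ii). The argument is unchanged when there is no outlier. ∎

### C. The coalition evaluates the circuit: proof of Lemma 3

Put $L_k=X_k^++X_k^-$. Since $i\in T$, Lemma 2 shows that the providers of each gate or anchor cell invest a total within $\xi$ of $\Lambda$. It also gives
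$$\ln(M/c)-\xi\le L_{m+1}\le\ln(2M/c)+\xi\le m\Lambda/4 . \tag{7}$$

**Priorities.** Let $w_k=e^{-Z_k}$, where $Z_k$ is the total investment of the providers of the first $30(m+k)$ anchors. Each of $p_k^\pm$ has risk at most $w_k$, and
$$w_{k+1}\le e^{-29\Lambda}w_k,\qquad w_{m+1}\ge e^{-61m\Lambda}.$$
Each provider is adjacent to the providers of at least $A-1\ge70m-1$ anchors, so its risk is at most $e^{-69m\Lambda}$. The total risk of all providers, plus $\eta_0$, is therefore at most $e^{-68m\Lambda}\le e^{-7m\Lambda}w_{m+1}$. These bounds use only the anchors' investments.

**Changing one cell.** Fix $k\le m+1$ and $t\in[0,L_k]$. Redistribute the investment of the full providers of cell $k$, so that $(X_k^+,X_k^-)$ becomes $(t,L_k-t)$. This does not change the total investment cost, the risk of any crowd member in the coalition, or the risk of any arbiter with index below $k$.

Let $s^\pm$ be the protections of $p_k^\pm$ under $\mathbf y$. After the change, the combined risk of these two arbiters is
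$$E(t)=2\Gamma\cosh(t-t_0),\qquad \Gamma=e^{-(s^++s^-)/2},\qquad t_0=X_k^+-\frac{s^+-s^-}2 .$$
The only other terms that can change are the risks of the providers and of later arbiters. These are nonnegative. For every $t$, their sum plus $\eta_0$ is at most
$$B_k=\begin{cases}5e^{-29\Lambda}\,w_k,&k\le m,\\ e^{-7m\Lambda}\,w_{m+1},&k=m+1.\end{cases}$$

Let $t^*$ be the point of $[0,L_k]$ nearest to $t_0$. It minimizes $E$ on this interval. Since $E''\ge2\Gamma$ and $\mathbf y$ is an $\eta_0$-response,
$$\Gamma\,(X_k^+-t^*)^2\le E(X_k^+)-E(t^*)\le B_k . \tag{8}$$

The anchors shared by the two arbiters cancel in $s^+-s^-$. Edge rules 2–5 and Lemma 2 then give
$$2t_0=L_k+\sum_j\omega_{kj}(X_j^+-X_j^-)+\nu_k\Lambda+\theta\,\mathbf 1_{\{k=1\}}+O(\xi). \tag{9}$$
For each gate $j$ we have $X_j^+-X_j^-=\Lambda(2z_j-1)+O(\xi)$.

**Gate cells.** Let $k\le m$. Substituting the definition of $\nu_k$ into (9) gives $t_0=\Lambda\ell_k+O(\xi)$, where $\ell_1=\theta/(2\Lambda)$. Hence $t^*=\Lambda\langle\ell_k\rangle+O(\xi)$.

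Beyond the shared anchors, each of $p_k^\pm$ is adjacent to providers of at most $1+7+16=24$ cells. Its additional protection is thus at most $24(\Lambda+\xi)+\lambda+(1+a)\xi\le25\Lambda$. So $\Gamma\ge e^{-25\Lambda}w_k$, and (8) gives
$$|z_k-\langle\ell_k\rangle|\le\frac{\sqrt5\,e^{-2\Lambda}+O(\xi)}{\Lambda}\le\frac{\lambda}{2\cdot10^4\,\Lambda}=\delta .$$
Therefore $\mathbf z$ is a $\delta$-run.

**The target cell.** For $k=m+1$, the additional protection of each arbiter is at most $2m\Lambda$, by (7). So $\Gamma\ge e^{-2m\Lambda}w_{m+1}$, and (8) gives $|X_{m+1}^+-t^*|\le\xi$. By (9),
$$t_0=\frac{L_{m+1}}2+\frac\Lambda2\sum_{j\text{ output}}(2z_j-1)+O(m\xi).$$
There are at least $m/2$ outputs, and $L_{m+1}/2\le m\Lambda/8$.

- If all outputs are at least $0.9$, the middle term is at least $m\Lambda/5$. Then $t^*=L_{m+1}$, so $X_{m+1}^-\le\xi$.
- If all outputs are at most $0.1$, the middle term is at most $-m\Lambda/5$. Then $t^*=0$, so $X_{m+1}^-\ge\ln(M/c)-2\xi$ by (7).

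The only full providers adjacent to $i$ are those in $P_{m+1}^-$. By Lemma 2(i), $X_{m+1}^-\le\sigma(\mathbf y)\le X_{m+1}^-+\xi$. This proves (i) and (ii). ∎
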